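# The Worst-Case Cost of Channel Uncertainty in Secret-Key Generation from Private Identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A secret key is extracted from an i.i.d. physical identifier with the aid of public helper data. The channel to the decoder is in one of $K$ unknown states, and the channel to the eavesdropper (Eve) is in one of $L$. We ask how much can be lost by not knowing the states, under weak secrecy. Let $C_{kl}$ be the key capacity when the states are known to be $(k,l)$. We show that the compound key capacity lies between $(\sum_{k,l}1/C_{kl})^{-1}$ and $\min_{k,l}C_{kl}$, and that finite-alphabet systems approximate every positive matrix $(C_{kl})$ together with every value in this interval. The worst-case loss is therefore a factor of $KL$. Yachongka and Chou proved that a scalar Gaussian identifier with noiseless enrollment loses nothing. We prove that three-dimensional Gaussian identifiers already approach the full factor $KL$, for all $K$ and $L$, in a regime of small key rates. We also determine the worst-case storage and privacy leakage per key bit over finite-alphabet systems. For $L\ge2$, the leakage per key bit can be arbitrarily large even though each state pair alone admits a key with zero leakage rate.

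**Index Terms**—Compound channels, key generation, privacy leakage, PUFs, submodularity, vector Gaussian sources.

## I. Introduction

A device can be authenticated with a key derived from a physical identifier, such as the response of a physical unclonable function (PUF). At enrollment, an encoder measures the identifier and outputs a key and public helper data. Later, a decoder recovers the key from the helper data and a new measurement. Eve reads the helper data and has a measurement of her own. Because the helper data are written before the later measurements are made, one code has to serve every channel that the decoder or Eve may turn out to have.

### A. Motivations

Yachongka and Chou [1] model this situation with compound channels and bound the region of achievable secret-key, storage, and privacy-leakage rates. Their outer bound is the intersection of the regions of the individual state pairs. It is tight for a scalar Gaussian identifier, so in that case it is enough to design for the worst pair. For discrete identifiers they leave a gap of unknown size.

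This suggests a question. *Suppose that we know what can be achieved for each state pair separately. What exactly does this guarantee when the pair is unknown?* The answer says how far a pair-by-pair security evaluation can be trusted. It also says whether the Gaussian result of [1] comes from Gaussianity or from having only one dimension.

### B. Related Work

The one-way key capacity for known statistics is due to Ahlswede and Csiszár [2]. Privacy leakage was studied in [3], and the three-rate region with a hidden identifier and side information at Eve was found in [4]. For compound sources, Tavangaran, Boche, and Schaefer [5] give a single-letter lower bound, a multi-letter formula, and the key capacity in the degraded case, where uncertainty causes no loss.

The analogous pairwise bound for compound wiretap channels appears in [6]. It is tight for classes of parallel channels with one eavesdropper [7] or one receiver [8].

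The closest earlier results show that pairwise bounds can be loose. Khisti [9] proves this for Gaussian wiretap channels with $M\ge2$ transmit antennas. For generic gains, however, his alignment scheme retains a fraction $1-1/M$ of the pairwise degrees of freedom for any finite number of states, far more than time sharing does. Sun [10] treats the source model in which the encoder knows all observations. He finds no loss when $K=1$ or $L=1$, and an example with capacity $5/3$ against a pairwise bound of $2$. That model is close to secret sharing, where shares may have to be much larger than the secret [11]. To our knowledge, the worst-case loss for compound sources has not been determined, and no unbounded loss was known for Gaussian sources of fixed dimension.

### C. Main Challenges and Contributions

Our inner bound is elementary. It time-shares among the $KL$ pairs and combines their keys as in the secret-sharing scheme of Benaloh and Leichter [12]. The main work is to show that this apparently wasteful scheme cannot be improved in general.

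For the key rate, giving each pair an independent component of the identifier proves nothing, because a code can use all components at once. The pairs have to compete for one resource, and the converse has to cover all block codes, including alignment schemes.

We study the information that a Gaussian observation carries about the identifier, given the helper data, as a function of the signal-to-noise ratio (SNR) matrix. Its gradient is a minimum mean-square error (MMSE) matrix, and it is concave [13]–[15]. For scalar channels, the MMSE of a good wiretap code is known to jump as the SNR varies [16]. In our construction, each state pair forces such a jump, in a limit, along its own directions in the space of SNR matrices. The key new step, Lemma 2, shows that these jumps add up at the point where the directions meet. Their sum is limited by the variance of a single coordinate.

Our contributions are as follows.

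- We turn achievable rates for the individual pairs into an inner bound for the compound system (Proposition 1). Its key rate can always be brought within a factor $KL$ of the outer bound of [1], whereas the single-letter inner bounds of [1], [5] can be zero when the capacity is positive.
- We determine, up to closure, all values that the compound key capacity of a finite-alphabet system can take, given the pairwise capacities (Theorem 1).
- We show that the storage and leakage per key bit in Proposition 1 are also optimal for suitable finite-alphabet systems (Theorem 2).
- We show that the supremum of the loss factor over Gaussian identifiers is $KL$ in every dimension $d\ge3$ (Theorem 3).

### D. Modeling Assumptions

The identifier is i.i.d., the channels are memoryless, and the state sets are finite. The states stay fixed during a block. Secrecy and privacy are measured by normalized mutual information, as in [1]. All our extremal systems have noiseless enrollment, and the converses for them also hold for randomized encoders.

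### E. Notation and Paper Organization

A symmetric matrix $A$ is identified with its quadratic form $A(x)=x^{\mathsf T}Ax$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\langle A,B\rangle=\operatorname{tr}(AB)$. Rates are in bits unless stated otherwise.

Section II defines the problem, Section III presents the results, and Section IV concludes. The proofs are in the appendices.

## II. Problem Statement

A *system* consists of an identifier $X$, an enrollment channel $P_{\tilde X|X}$, and authentication channels $P_{Y_kZ_l|X}$ for $1\le k\le K$ and $1\le l\le L$, with $\tilde X-X-(Y_k,Z_l)$. The alphabets are finite, or the system is Gaussian as in Section III-B.

In the generated-secret (GS) model, the encoder maps $\tilde X^n$ to a key $S\in\mathcal S$ and helper data $J\in\mathcal J$. In the chosen-secret (CS) model, $S$ is uniform and independent of the source, and $J$ is computed from $(\tilde X^n,S)$. The decoder is not told the state. It forms an estimate $\hat S_k$ from $(Y_k^n,J)$.

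**Definition 1** ([1]). A tuple $(R_S,R_J,R_L)\in\mathbb R_+^3$ is achievable if, for every $\xi>0$ and all large $n$, some code satisfies, for all $k$ and $l$,

$$
\begin{gathered}
\mathbb P\{\hat S_k\ne S\}\le\xi,\qquad H(S)+n\xi\ge\log|\mathcal S|\ge n(R_S-\xi),\\
\log|\mathcal J|\le n(R_J+\xi),\qquad I(S;J,Z_l^n)\le n\xi,\qquad I(X^n;J|Z_l^n)\le n(R_L+\xi).
\end{gathered}
$$

The achievable tuples of the two models form the closed sets $\mathcal R_{\rm G}$ and $\mathcal R_{\rm C}$.

**Definition 2.** The key capacity $C$ is the supremum of $R_S$ over $\mathcal R_{\rm G}$. For the system whose only state pair is $(k,l)$, we write $\mathcal R_{\rm G}^{kl}$ and $C_{kl}$.

We use two known results for finite alphabets. In both, $V-U-\tilde X-X-(Y_k,Z_l)$ is a Markov chain. First, by [4], in the form given in [1, Cor. 1], $\mathcal R_{\rm G}^{kl}$ is the union over $(U,V)$ of the tuples with

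$$
\begin{aligned}
R_S&\le I(U;Y_k|V)-I(U;Z_l|V),\qquad R_J\ge I(\tilde X;U|Y_k),\\
R_L&\ge I(X;U|Y_k)+I(V;Y_k)-I(V;Z_l).
\end{aligned}\tag{1}
$$

The GS outer bound of [1, Prop. 2] is $\bigcap_{k,l}\mathcal R_{\rm G}^{kl}$. Second, by [5, Th. 1] or [1, Prop. 1],

$$
C\ge\min_kI(U;Y_k|V)-\max_lI(U;Z_l|V).\tag{2}
$$

Keys can be shortened. If $m\le\log|\mathcal S|$ and $S'=S\bmod 2^m$, then $H(S|S')\le\log|\mathcal S|-m+1$, so $H(S'|J,Z_l^n)\ge m-1-2n\xi$. An achievable tuple therefore yields a sequence of pairs $(S,J)$ with

$$
H(S)=nR_S+o(n),\qquad H(S|J,Y_k^n)=o(n),\qquad I(S;J,Z_l^n)=o(n),\tag{3}
$$

where the second relation is Fano's inequality.

## III. Main Results

### A. Discrete Sources

Suppose that the pair $(k,l)$ alone supports a key rate $s_{kl}>0$, storing $\sigma_{kl}$ bits and leaking $\lambda_{kl}$ bits per key bit:

$$
(s_{kl},\ \sigma_{kl}s_{kl},\ \lambda_{kl}s_{kl})\in\mathcal R_{\rm G}^{kl},\qquad 0\le\lambda_{kl}\le\sigma_{kl}.\tag{4}
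$$

The last inequality is no restriction, since leakage never exceeds storage. Define

$$
s=\Big(\sum_{k,l}\frac1{s_{kl}}\Big)^{-1},\qquad
\sigma=K-1+\sum_{k,l}\sigma_{kl},\qquad
\lambda=K-1+\max_l\sum_k\Big(\lambda_{kl}+\sum_{l'\ne l}\sigma_{kl'}\Big).\tag{5}
$$

**Proposition 1 (Inner bounds).** *In any finite-alphabet or Gaussian system satisfying (4) for all $k,l$,*

$$
(s,\sigma s,\lambda s)\in\mathcal R_{\rm G},\qquad (s,(\sigma+1)s,\lambda s)\in\mathcal R_{\rm C}.
$$

*Proof:* See Appendix A. Each pair receives its own part of the block. The sum of the $L$ keys meant for decoder state $k$ is secret in every state of Eve. The $K$ sums are then reconciled by publishing $K-1$ differences. ∎

**Corollary 1.** *In any finite-alphabet or Gaussian system,*

$$
\frac{\min_{k,l}C_{kl}}{KL}\le\Big(\sum_{k,l}\frac1{C_{kl}}\Big)^{-1}\le C\le\min_{k,l}C_{kl},\tag{6}
$$

*where the second expression is zero if some $C_{kl}=0$. In particular, $C>0$ if and only if every $C_{kl}>0$.*

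*Proof:* Let $s_{kl}\uparrow C_{kl}$ in Proposition 1. The last inequality holds because a compound code works for each pair. ∎

The next theorem says that the pairwise capacities imply no sharper bounds on $C$.

**Theorem 1 (Range of the key capacity).** *Let $(c_{kl})$ be a $K\times L$ matrix of positive numbers, and let $c\ge0$. The following are equivalent.*

1. *For every $\epsilon>0$, some finite-alphabet system has $|C-c|\le\epsilon$ and $|C_{kl}-c_{kl}|\le\epsilon$ for all $k,l$.*
2. $\big(\sum_{k,l}1/c_{kl}\big)^{-1}\le c\le\min_{k,l}c_{kl}$.

*The systems can be taken with $\tilde X=X$. Their alphabets depend on the given numbers and on $\epsilon$.*

*Proof:* See Appendix B. The lower endpoint is reached by quantizing a Gaussian system. The other values are reached by adding a component that Eve never sees. ∎

The other two quantities in (5) are sharp as well.

**Theorem 2 (Storage and privacy leakage).** *Let $0\le\lambda_{kl}\le\sigma_{kl}$ be rational. There is a finite-alphabet system with $\tilde X=X$ that satisfies (4) for some $s_{kl}>0$ and in which*

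$$
\begin{aligned}
R_J&\ge\sigma R_S,& R_L&\ge\lambda R_S&&\text{on }\mathcal R_{\rm G},\\
R_J&\ge(\sigma+1)R_S,& R_L&\ge\lambda R_S&&\text{on }\mathcal R_{\rm C}.
\end{aligned}
$$

*Proof:* See Appendix C. The identifier has one component per pair, and every code has to draw a full key's worth of information from each component. ∎

**Remark 1.** The leakage $\lambda$ in (5) contains the pairwise *storage* costs. Helper data that tell Eve nothing new in one state may be entirely new to her in another. Taking $\lambda_{kl}=0$ and large $\sigma_{kl}$ shows that, for $L\ge2$, no function of the pairwise leakages per key bit bounds the compound leakage per key bit.

### B. Gaussian Sources

Let $\tilde X=X\sim\mathcal N(0,I_d)$ and

$$
Y_k=H_kX+N_{Y_k},\qquad Z_l=\tilde H_lX+N_{Z_l},\tag{7}
$$

where the noises are standard Gaussian vectors independent of $X$. Define the worst-case loss factor

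$$
\Gamma_d(K,L)=\sup\frac{\min_{k,l}C_{kl}}{C},
$$

where the supremum is over all real channel matrices for which every $C_{kl}$ is positive. By [1, Th. 1], $\Gamma_1(K,L)=1$.

**Theorem 3 (Gaussian loss factor).** *For all $K,L\ge1$,*

$$
\Gamma_d(K,L)=KL\quad\text{for every }d\ge3,\qquad\qquad \max\{K,L\}\le\Gamma_2(K,L)\le KL.
$$

*The value $KL$ is approached with three antennas at the decoder and three at Eve, along systems whose key capacities tend to zero.*

*Proof:* See Appendix B. The upper bound is Corollary 1. For the lower bound with $d=3$, we use coordinates $(x_0,x_1,x_2)$ and take $H_k=A_k^{1/2}$ and $\tilde H_l=B_l^{1/2}$, where

$$
A_k=\eta\|x\|^2-\eta^2(x_2-\eta^kx_0)^2+\delta x_0^2,\qquad
B_l=\eta\|x\|^2+\eta^2(x_1-\eta^lx_0)^2.\tag{8}
$$

We let $\delta\downarrow0$ and then $\eta\downarrow0$. ∎

In (8), decoder state $k$ is stronger than Eve's state $l$ only in a thin cone around $(1,\eta^l,\eta^k)$. For small $\delta$ the $KL$ cones are disjoint, but all of them lie near the $x_0$-axis. The theorem shows that no code avoids dividing the variance of $X_0$ among them. This happens although all the matrices $A_k/\eta$ and $B_l/\eta$ are arbitrarily close to the identity. Thus the absence of loss in [1] is a feature of dimension one.

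### C. Numerical Examples

*Example 1.* Let $K=1$, $L=2$, and let $X=(X_1,X_2)$ consist of two independent fair bits. Put $Z_l=X_l$ and $Y=(Q,X_Q)$, with $Q$ independent and uniform on $\{1,2\}$. Then $I(U;Y|V)$ is the average of the two terms $I(U;Z_l|V)$, so (2) gives no positive rate. Taking $U=X_{3-l}$ and constant $V$ in (1) gives $s_{1l}=1/2$ and $\sigma_{1l}=\lambda_{1l}=1$. Proposition 1 then yields $(1/4,1/2,1/2)\in\mathcal R_{\rm G}$.

*Example 2.* Take $K=L=3$, $\sigma_{kl}=2$, and $\lambda_{kl}=0$ in Theorem 2. With known states, a key bit costs two stored bits and no leakage. With unknown states, every GS code stores at least 20 bits and leaks at least 14 bits per key bit, and both figures are attained.

*Example 3.* Take $K=L=3$ and $\eta=0.01$ in (8). By (21) below, the ratio $\min_{k,l}C_{kl}/C$ lies between $8.8$ and $9$ for all sufficiently small $\delta$.

## IV. Concluding Remarks and Future Directions

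A key bit has three costs: identifier symbols, stored bits, and leaked bits. We found the worst-case value of each under channel uncertainty. In each case the costs of the $KL$ state pairs accumulate as in (5).

These are worst-case statements, and they do not give the capacity region of a general system. The systems that are extremal for the key rate differ from those that are extremal for storage and leakage. The Gaussian converse uses compactness and gives no explicit value of $\delta$. It remains open to bound the loss in fixed dimension at a prescribed key rate, and to determine $\Gamma_2(K,L)$ for $K,L\ge2$.

## Appendix A: Proof of Proposition 1

**Encoding:** Take disjoint sub-blocks of lengths $n_{kl}=\lfloor ns/s_{kl}\rfloor$. By (5), they fit in a block of length $n$. On sub-block $(k,l)$, run a code achieving (4), with helper data $J_{kl}$. Shorten its key to $S_{kl}\in\{0,1\}^m$, where $m=ns-o(n)$ is the same for all pairs. Put

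$$
T_k=\bigoplus_lS_{kl},\qquad \Delta=(T_1\oplus T_k)_{k\ge2},\qquad S=T_1,\qquad J=\big((J_{kl})_{k,l},\Delta,\tau(T_1)\big).
$$

Here $\tau$ maps $\{0,1\}^m$ to strings of $\lceil\sqrt n\rceil$ bits and is fixed below.

**Decoding:** For each $k'$, the decoder runs the $L$ decoders of the pairs $(k',l)$, extended arbitrarily to all inputs. It adds their outputs and uses $\Delta$ to form a candidate for $T_1$. It outputs the first candidate whose tag equals $\tau(T_1)$.

*Analysis of Error Probability:* In state $k$, candidate $k$ is correct with probability $1-o(1)$. The candidates do not depend on $\tau$. If $\tau$ is a uniformly random function, a wrong candidate has the right tag with probability at most $2^{-\sqrt n}$. Summing over candidates and states, some fixed $\tau$ adds at most $K^22^{-\sqrt n}$ to the error probability in every state.

*Analysis of Uniformity and Secrecy:* Fix $l$, and let $W$ consist of $Z_l^n$ and the helper data of all sub-blocks. Condition further on all $S_{kl'}$ with $l'\ne l$. Since the sub-blocks are independent,

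$$
H(T_1,\dots,T_K|W)\ge\sum_kH(S_{kl}|J_{kl},Z_l^n)\ge Km-o(n).
$$

The pair $(T_1,\Delta)$ determines all the $T_k$, and $(\Delta,\tau(T_1))$ has $(K-1)m+o(n)$ bits. Hence $H(T_1|J,Z_l^n)\ge m-o(n)$, which gives both uniformity and secrecy.

*Analysis of Storage Rate:* The helper data have at most $ns\sum_{k,l}\sigma_{kl}+(K-1)m+o(n)=n\sigma s+o(n)$ bits.

*Analysis of Privacy-Leakage Rate:* In state $l$, the leakages of the independent sub-blocks add. Sub-block $(k,l)$ contributes at most $ns\lambda_{kl}+o(n)$. Sub-block $(k,l')$ with $l'\ne l$ contributes at most its storage, $ns\sigma_{kl'}+o(n)$. The rest of $J$ contributes at most its length. The total is at most $n\lambda s+o(n)$.

For the CS model, apply the one-time pad as in [3]: append $S\oplus T_1$ to $J$, where $S$ is now the chosen key. This adds $m$ stored bits. It adds no privacy leakage, because $S\oplus T_1$ is independent of $(X^n,J,Z_l^n)$. Finally,

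$$
I(S;J,S\oplus T_1,Z_l^n)\le m-H(T_1|J,Z_l^n)=o(n).\qquad∎
$$

## Appendix B: Proofs of Theorems 1 and 3

In Parts A–C, information is measured in nats. Coordinates are numbered from $0$, and $E$ denotes the form $x_0^2$.

### A. Information as a Function of the SNR Matrix

For an observation $HX+N$, the statistic $H^{\mathsf T}(HX+N)$ is sufficient for $X$. Its conditional law depends only on the SNR matrix $A=H^{\mathsf T}H$. We write $Y_A$ for any observation with SNR matrix $A$. Stacking two observations with independent noises adds their SNR matrices.

Let $W$ take finitely many values, with $(W,X^n)$ independent of the noises. Define

$$
f_W(A)=\tfrac1nI(X^n;Y_A^n|W),\qquad A\succeq0.
$$

**Lemma 1.** *The function $f=f_W$ has $f(0)=0$ and is concave on the positive definite matrices. For $A,P,P'\succeq0$,*

$$
0\le f(A+P)-f(A)\le\tfrac12\operatorname{tr}P,\tag{9}
$$

$$
f(A)+f(A+P+P')\le f(A+P)+f(A+P').\tag{10}
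$$

*Proof:* With independent noises, the chain rule gives

$$
f(A+P)-f(A)=\tfrac1nI(X^n;Y_P^n|W,Y_A^n)=\tfrac1n\big[h(Y_P^n|W,Y_A^n)-h(Y_P^n|X^n)\big].
$$

This lies between $0$ and $I(X;Y_P)=\frac12\ln\det(I+P)\le\frac12\operatorname{tr}P$, which is (9). Conditioning also on $Y_{P'}^n$ cannot increase it, which is (10).

Concavity is known [15]. It follows from [14, Th. 5], which we use in this form: for a random vector $\Xi$ with finite moments of all orders and independent standard Gaussian $N$, the quantity $I(\Xi;\operatorname{diag}(\sqrt{p})\,\Xi+N)$ is concave in the vector $p$ of positive powers. Any two positive definite matrices can be written as $T^{\mathsf T}DT$ and $T^{\mathsf T}D'T$ with $D,D'$ diagonal. Apply the cited result to $\Xi=(TX_1,\dots,TX_n)$ conditioned on $W=w$, and average over $w$. This gives concavity on the segment between the two matrices. ∎

### B. Adding the Jumps of the Gradient

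Let $F$ be concave on the positive definite matrices. We use the following standard facts [17, Sects. 23–24]. The set $\partial F(B)$ of supergradients is nonempty and compact. The derivative of $F$ at $B$ in direction $D$ is $\min_{M\in\partial F(B)}\langle M,D\rangle$. The map $\partial F$ is locally bounded and has a closed graph.

Define the *jump* of $F$ at $B$ by

$$
\kappa(B)=\lim_{u\downarrow0}\frac{2F(B)-F(B+uE)-F(B-uE)}u=\max_{M,M'\in\partial F(B)}(M_{00}-M'_{00}).\tag{11}
$$

**Lemma 2.** *Let $F$ be concave and satisfy (10) on the positive definite matrices. Fix $B\succ0$, $0<\eta\le1/2$, a coordinate $i\ne0$, and a sign $\varsigma\in\{+1,-1\}$. For $j=1,\dots,p$, let $Q_j\succeq(x_i-\eta^jx_0)^2$, and suppose that $\kappa(B+\varsigma aQ_j)\ge r_j$ for all sufficiently small $a>0$. Then*

$$
\kappa(B)\ge(1-2\eta^2)\sum_{j=1}^pr_j.
$$

*Proof:* Put $\Phi(D)=F(B+\varsigma D)-F(B)$ for $D$ near $0$. For either sign, $\Phi$ is concave, satisfies (10), and has jump $\kappa(B+\varsigma D)$ at $D$. Let

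$$
\varphi(D)=\lim_{a\downarrow0}\frac{\Phi(aD)}a=\min_{M\in\partial\Phi(0)}\langle M,D\rangle .
$$

Then $\varphi$ satisfies (10) for every symmetric $A$ and all $P,P'\succeq0$.

*Step 1: Normalization.* As a minimum of linear functions, $\varphi$ is superadditive. By (10) with $A=0$, it is subadditive on the positive semidefinite cone. So it agrees on that cone with a linear function. Subtract this linear function from $\Phi$, which affects neither (10) nor the jumps. Now $\varphi(P)=0$ for all $P\succeq0$.

It follows that every $M\in\partial\Phi(0)$ is positive semidefinite, so $\varphi$ is nondecreasing for $\preceq$. Since $D+aI\succeq0$ for large $a$, we also have $\varphi(D)\le0$ for all $D$. Finally, $\kappa(B)=-\varphi(-E)$.

*Step 2: One supergradient for each $j$.* By (11), there are $M_a,M_a'\in\partial\Phi(aQ_j)$ with $(M_a-M_a')_{00}\ge r_j$. Along some sequence $a\downarrow0$, they converge to matrices $M^j,M'\in\partial\Phi(0)$. Since $M'\succeq0$, we get $M^j_{00}\ge r_j$.

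The supergradient inequality gives $0=\Phi(0)\le\Phi(aQ_j)-a\langle M_a,Q_j\rangle$. Hence $\langle M^j,Q_j\rangle\le\varphi(Q_j)=0$. Let $w=e_i-\eta^je_0$, where $e_0,e_i$ are coordinate vectors. Because $M^j\succeq0$ and $Q_j\succeq ww^{\mathsf T}$, we obtain $M^jw=0$. Therefore

$$
M^j_{00}\ge r_j,\qquad \langle M^j,(x_i-\eta^jx_0)^2\rangle=0,\qquad M^j_{ii}=\eta^{2j}M^j_{00}.\tag{12}
$$

*Step 3: A telescoping chain.* Define

$$
q_j=2\eta^{-2j}x_i^2-x_0^2\quad(0\le j\le p),\qquad P_j=2\eta^{-2j}(x_i-\eta^jx_0)^2\quad(1\le j\le p).
$$

Then $-E\preceq q_0\preceq\dots\preceq q_p$. Moreover, $q_j+P_j=(2\eta^{-j}x_i-x_0)^2$, so $\varphi(q_j+P_j)=0$. Apply (10) to $\varphi$ with $A=q_{j-1}$, $P=q_j-q_{j-1}$, and $P'=P_j$:

$$
\begin{aligned}
\varphi(q_{j-1})&\le\varphi(q_j)+\varphi(q_{j-1}+P_j)\\
&\overset{\rm(a)}\le\varphi(q_j)+\langle M^j,q_{j-1}+P_j\rangle\\
&\overset{\rm(b)}\le\varphi(q_j)-(1-2\eta^2)r_j,
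\end{aligned}
$$

where (a) holds because $M^j\in\partial\Phi(0)$, and (b) follows from (12). Sum over $j$, and use $\varphi(q_p)\le0$ and $\varphi(-E)\le\varphi(q_0)$. ∎

### C. The Construction

Fix positive numbers $c_{kl}$ and $0<\eta\le1/2$. In dimension $d=K+3$, with coordinates $(x_0,x_1,x_2,y_1,\dots,y_K)$, define

$$
D_k=(x_2-\eta^kx_0)^2,\qquad G_l=(x_1-\eta^lx_0)^2+\sum_k(y_k-\eta\sqrt{c_{kl}}\,x_0)^2,\qquad E_k=\eta^{-2}y_k^2.
$$

Consider the system (7) in which the decoder and Eve have SNR matrices

$$
A_k=\eta I-\eta^2D_k+\delta E_k,\qquad B_l=\eta I+\eta^2G_l.\tag{13}
$$

They are positive definite, since $\eta^2D_k\preceq\frac58\eta I$. Let $v_{kl}$ be the vector with $x_0=1$, $x_1=\eta^l$, $x_2=\eta^k$, and $y_{k'}=\eta\sqrt{c_{k'l}}$ for all $k'$.

When all $c_{kl}=1$, we also consider a *reduced version* with $d=3$. It omits the $y$-coordinates and the sum in $G_l$, and sets $E_k=E$. This is the system (8). In both versions,

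$$
D_k(v_{kl})=G_l(v_{kl})=0,\qquad E_k(v_{kl})=c_{kl},\qquad E_k\preceq(1+\eta)c_{kl}E+\Lambda G_l,\tag{14}
$$

with $\Lambda=(1+\eta)/\eta^3$. The last relation follows from $(\alpha+\beta)^2\le(1+\eta)\alpha^2+(1+1/\eta)\beta^2$.

**Lemma 3.** *In either version, as $\delta\downarrow0$ with $\eta$ fixed,*

$$
\frac{c_{kl}}{(1+\eta)\|v_{kl}\|^2}-o(1)\le\frac{2C_{kl}}\delta\le(1+\eta)c_{kl}+o(1),\tag{15}
$$

$$
\frac{2C}\delta\le\frac{1+\eta}{(1-2\eta^2)^2}\Big(\sum_{k,l}\frac1{c_{kl}}\Big)^{-1}+o(1).\tag{16}
$$

*The same bounds hold for a family of finite-alphabet systems with noiseless enrollment, indexed by $\delta$.*

*Proof:* We prove the upper bounds for relaxed capacities, so that they survive quantization. Let $\bar C$ be the supremum of $H(S)/n$ over all $n$ and all finite-valued $(S,J)$, generated from $X^n$ possibly at random, such that

$$
H(S|J,Y_k^n)\le n\delta^2,\qquad I(S;J,Z_l^n)\le n\delta^2\tag{17}
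$$

for all $k,l$. Define $\bar C_{kl}$ by imposing (17) for one pair only. By (3), $C\le\bar C$ and $C_{kl}\le\bar C_{kl}$. Also $\bar C\le\bar C_{kl}$.

*Step 1: One pair.* Let $(S,J)$ satisfy (17) for the pair $(k,l)$. Put $f=f_J$ and $g=f_{(S,J)}$. By the chain rule,

$$
\psi(A):=f(A)-g(A)=\tfrac1nI(S;Y_A^n|J).
$$

So $\psi$ is nondecreasing for $\preceq$, and $0\le\psi\le H(S)/n$. Furthermore,

$$
\psi(A_k)-\psi(B_l)=\tfrac1n\big[H(S)-H(S|J,Y_k^n)-I(S;J,Z_l^n)\big]\ge\tfrac1nH(S)-2\delta^2 .
$$

Fix $a,b\in(0,\eta^2]$, and put $B=\eta I-aD_k+bG_l$ and $\delta'=(1+\eta)c_{kl}\delta$. Then $0\prec B\preceq B_l$. If $\delta\le b/\Lambda$, then (14) also gives $A_k\preceq B+\delta'E$. By monotonicity of $\psi$,

$$
\tfrac1nH(S)-2\delta^2\le\big[f(B+\delta'E)-f(B)\big]-\big[g(B+\delta'E)-g(B)\big].\tag{18}
$$

By (9), the right side is at most $\delta'/2$. This proves the upper bound in (15) for $\bar C_{kl}$.

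*Step 2: Passage to a limit.* By Step 1, $\rho=\limsup_{\delta\downarrow0}\bar C/\delta$ is finite. Choose a sequence $\delta\downarrow0$ and, for each term, a length $n$ and a pair $(S,J)$ satisfying (17) for all $k,l$, with $H(S)/(n\delta)\to\rho$.

By (9), the corresponding functions $f$ are $\frac12$-Lipschitz in the trace norm, whatever $n$ is. They vanish at $0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a function $F$. Since $0\le f-g\le H(S)/n\to0$, the functions $g$ have the same limit. The limit $F$ inherits the properties in Lemma 1. In particular, (9) and (11) give

$$
\kappa(\eta I)\le\tfrac12.\tag{19}
$$

Now fix $k,l,a,b$, and let $B$ be as in Step 1. Fix $u>0$ with $B-uE\succ0$. Once $\delta\le b/\Lambda$ and $\delta'\le u$, inequality (18) and the concavity of $f$ and $g$ give

$$
\tfrac1nH(S)-2\delta^2\le\delta'\Big[\frac{f(B)-f(B-uE)}u-\frac{g(B+uE)-g(B)}u\Big].
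$$

Divide by $\delta'$, pass to the limit along the subsequence, and then let $u\downarrow0$. We obtain

$$
\kappa(\eta I-aD_k+bG_l)\ge\frac\rho{(1+\eta)c_{kl}}\qquad\text{for all }k,l\text{ and all }a,b\in(0,\eta^2].\tag{20}
$$

*Step 3: Adding over the states.* Fix $k$ and $a$. Apply Lemma 2 at the point $\eta I-aD_k$, with $i=1$, $\varsigma=+1$, and $Q_l=G_l$. By (20),

$$
\kappa(\eta I-aD_k)\ge\frac{(1-2\eta^2)\rho}{1+\eta}\sum_l\frac1{c_{kl}}.
$$

This holds for every $k$ and every small $a>0$. So we can apply Lemma 2 again at $\eta I$, with $i=2$, $\varsigma=-1$, and $Q_k=D_k$:

$$
\kappa(\eta I)\ge\frac{(1-2\eta^2)^2\rho}{1+\eta}\sum_{k,l}\frac1{c_{kl}}.
$$

Together with (19), this proves (16) for $\bar C$.

*Step 4: Achievability and quantization.* Let $V_{kl}$ be the projection of $X$ onto the orthogonal complement of $v_{kl}$. By (13) and (14),

$$
I(X;Y_k|V_{kl})-I(X;Z_l|V_{kl})=\tfrac12\ln\Big(1+\frac{\delta c_{kl}}{(1+\eta)\|v_{kl}\|^2}\Big).
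$$

Write $[\,\cdot\,]$ for finite quantizers, taken from nested sequences that generate the Borel sets. Let $\hat X$ consist of $[X]$ and all the $[V_{kl}]$, and put

$$
r_{kl}=I(\hat X;[Y_k])-I([V_{kl}];[Y_k])-I(\hat X;Z_l)+I([V_{kl}];Z_l).
$$

As the quantizers are refined, each term converges to its finite unquantized value. Fix them so that every $r_{kl}$ is within $\delta^2$ of the logarithmic expression above.

Next choose any quantizers for the $Z_l$, and consider the finite-alphabet system $(\hat X,[Y_k],[Z_l])$. Use (1) with $U=\hat X$ and $V=[V_{kl}]$. By data processing, the pair $(k,l)$ of this system achieves the key rate $r_{kl}$, with storage rate at most $H(\hat X)$.

Any code for this system can be run on the Gaussian system. Its secrecy leakage then grows by

$$
I(S;Z_l^n|J,[Z_l]^n)\le I(X^n;Z_l^n|[Z_l]^n)\le n\zeta,\qquad \zeta:=\max_lI(X;Z_l|[Z_l]).
$$

Refining only Eve's quantizers makes $\zeta$ arbitrarily small, and the storage rate stays bounded. Hence $C_{kl}\ge r_{kl}$ in the Gaussian system too. This proves the lower bound in (15) for both systems.

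Finally, fix Eve's quantizers so that $\zeta\le\delta^2/2$. Long codes for the finite-alphabet system then satisfy (17). Its capacities are therefore at most $\bar C$ and $\bar C_{kl}$, so the upper bounds hold for it as well. ∎

### D. Proof of Theorem 3

Corollary 1 gives $\Gamma_d(K,L)\le KL$. In the reduced version, $\|v_{kl}\|^2\le1+2\eta^2$, so Lemma 3 gives

$$
\liminf_{\delta\downarrow0}\frac{\min_{k,l}C_{kl}}C\ge KL\,\frac{(1-2\eta^2)^2}{(1+\eta)^2(1+2\eta^2)}.\tag{21}
$$

Letting $\eta\downarrow0$ proves $\Gamma_3(K,L)=KL$. For $d>3$, add coordinates that neither the decoder nor Eve observes. They act only as encoder randomness, which the converse allows.

If $K=1$, delete the coordinate $x_2$, set $D_1=0$, and omit the second application of Lemma 2. If $L=1$, delete $x_1$, set $G_1=0$, and omit the first application. The rest of the proof is unchanged, so $\Gamma_2(1,L)=L$ and $\Gamma_2(K,1)=K$. Repeating states gives $\Gamma_2(K,L)\ge\max\{K,L\}$. ∎

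### E. Proof of Theorem 1

Statement 1 implies statement 2 by Corollary 1 and continuity.

For the other direction, first let $c=(\sum_{k,l}1/c_{kl})^{-1}$. Take the finite-alphabet system of Lemma 3, and regard $\lfloor(2\ln2)/\delta\rfloor$ consecutive symbols as one. This multiplies all capacities by that number. Let $\delta\downarrow0$ and then $\eta\downarrow0$, noting that $\|v_{kl}\|\to1$. Measured in bits, $C_{kl}\to c_{kl}$ by (15), and $C\to c$ by (16) and Corollary 1.

For the other values of $c$, extend a system by an independent finite-valued component $X'$ of entropy $t$. The encoder sees $X'$, the decoder sees it in every state, and Eve never does. We claim that this raises $C$ and every $C_{kl}$ by exactly $t$.

The increase is at least $t$, because nearly uniform bits extracted from $X'^n$ can be appended to the key. Conversely, take a code for the extended system, and put $V=(J,X'^n)$ and $U=(S,V)$. By (3), for all $k,l$,

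$$
\begin{aligned}
nR_S&\le I(S;Y_k^n,X'^n|J)-I(S;Z_l^n|J)+o(n)\\
&\le I(S;Y_k^n,X'^n|J)-I(S;Z_l^n,X'^n|J)+nt+o(n)\\
&=I(U;Y_k^n|V)-I(U;Z_l^n|V)+nt+o(n).
\end{aligned}
$$

Minimize over $(k,l)$, and apply (2) to blocks of $n$ symbols of the original system. This gives $R_S\le C+t$. The same argument applies to each single pair, which proves the claim.

Now take $0\le t<\min_{k,l}c_{kl}$. Use the first construction for the matrix $(c_{kl}-t)$, and add $X'$. The pairwise capacities approach $c_{kl}$, and $C$ approaches

$$
t+\Big(\sum_{k,l}\frac1{c_{kl}-t}\Big)^{-1}.
$$

This expression is continuous in $t$. It equals the lower endpoint in statement 2 at $t=0$, and tends to the upper endpoint as $t\uparrow\min_{k,l}c_{kl}$. ∎

## Appendix C: Proof of Theorem 2

**Construction:** Write $i=(k,l)$. Choose an integer $t\ge1$ such that all $m_i=t(1+\sigma_i)$ and $u_i=t(1+\lambda_i)$ are integers. Choose a prime $q\ge\max_im_i$. For each $i$, independently, define:

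- $W_i$, uniform on $\mathbb F_q^{m_i}$;
- $V_i$, the syndrome of $W_i$ for an $[m_i,u_i]$ Reed–Solomon code;
- $O_i$, an independent uniformly random set of $t$ positions, together with the entries of $W_i$ in those positions.

Given $V_i$, any $u_i$ entries of $W_i$ are independent and uniform, and they determine $W_i$. The system is

$$
\tilde X=X=(W_i)_i,\qquad Y_k=(O_{kl})_l,\qquad Z_l=\big((V_{kl})_k,\ (O_{kl'})_{k,\,l'\ne l}\big).
$$

For the pair $i=(k,l)$, use (1) with $U=W_i$ and $V=V_i$. Since $t\le u_i$, the variables $O_i$ and $V_i$ are independent. The resulting tuple is $(t,\ m_i-t,\ u_i-t)\log q$. So (4) holds with $s_i=t\log q$.

**Converse:** Take codes for either model that satisfy (3). From now on, all variables denote blocks of length $n$, and $U=(S,J)$. We repeatedly use

$$
I(\mathsf A;U|\mathsf B,\mathsf C)\ge I(\mathsf A;U|\mathsf B)\quad\text{if }\mathsf A\text{ and }\mathsf C\text{ are independent given }\mathsf B.\tag{22}
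$$

We bound $I(X;J|Z)$ in two cases at once.

- In the *storage case*, $Z$ is constant. For every $i$, $\bar V_i$ is constant and $\mu_i=\sigma_i$.
- In the *leakage case*, $Z=Z_{l_0}$ for a fixed $l_0$. For $i=(k,l_0)$, put $\bar V_i=V_i$ and $\mu_i=\lambda_i$. For all other $i$, $\bar V_i$ is constant and $\mu_i=\sigma_i$.

Let $\Omega=(O_i,\bar V_i)_i$, and let $\Omega_{-i}$ omit component $i$. In both cases, $Z$ is a function of $\Omega$, and $J-X-\Omega$ is a Markov chain. Hence

$$
I(X;J|Z)=I(\Omega;J|Z)+I(X;J|\Omega).\tag{23}
$$

*First term.* The variables $Y_1,\dots,Y_K$ are functions of $\Omega$ and are independent given $Z$. By (3), $I(Y_k;U|Z)\ge I(Y_k;S|J,Z)\ge nR_S-o(n)$. With (22), this gives

$$
I(\Omega;J|Z)\ge I(\Omega;U|Z)-H(S)\ge\sum_kI(Y_k;U|Z)-H(S)\ge(K-1)nR_S-o(n).\tag{24}
$$

*Second term.* Fix $i=(k,l)$, and let $\mathsf B=(\bar V_i,(O_{kl'})_{l'\ne l})$. Then $\mathsf B$ is a function of $Z_l$, while $(\mathsf B,O_i)$ determines $Y_k$. So (22) and (3) give

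$$
I(O_i;U|\bar V_i,\Omega_{-i})\ge I(O_i;U|\mathsf B)\ge H(S|J,Z_l)-H(S|J,Y_k)\ge nR_S-o(n).\tag{25}
$$

We next show that

$$
I(W_i;U|\bar V_i,\Omega_{-i})\ge(1+\mu_i)\,I(O_i;U|\bar V_i,\Omega_{-i}).\tag{26}
$$

This is a form of Shearer's inequality [18]. At each time, draw the $t$ observed positions in two stages: first a uniform set of $t(1+\mu_i)$ positions, and then a uniform $t$-subset of it. Both stages are independent of $(X,U,\Omega_{-i})$.

Condition on $\bar V_i$, $\Omega_{-i}$, and the first-stage sets. The first-stage entries $w_1,w_2,\dots$ are then independent, and they determine $W_i$. Each is observed with probability $1/(1+\mu_i)$. For a fixed set $\mathcal T$ of observed indices, the chain rule and (22) give, under this conditioning,

$$
I(w_{\mathcal T};U)\le\sum_{j\in\mathcal T}I(w_j;U|w_1,\dots,w_{j-1}).
$$

Averaging over $\mathcal T$ and over the conditioning proves (26).

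It follows that

$$
\begin{aligned}
I(X;J|\Omega)&\overset{\rm(a)}\ge I(X;U|\Omega)-o(n)\overset{\rm(b)}\ge\sum_iI(W_i;U|\Omega)-o(n)\\
&\overset{\rm(c)}=\sum_i\big[I(W_i;U|\bar V_i,\Omega_{-i})-I(O_i;U|\bar V_i,\Omega_{-i})\big]-o(n)\\
&\overset{\rm(d)}\ge nR_S\sum_i\mu_i-o(n),
\end{aligned}\tag{27}
$$

where (a) holds because $H(S|J,\Omega)=o(n)$, (b) follows from (22) because the $W_i$ are independent given $\Omega$, (c) is the chain rule, since $O_i$ is determined by $W_i$ and independent positions, and (d) follows from (25) and (26).

Combining (23), (24), and (27),

$$
I(X;J|Z)\ge nR_S\Big(K-1+\sum_i\mu_i\Big)-o(n).
$$

In the leakage case, maximizing over $l_0$ gives $R_L\ge\lambda R_S$ in both models. In the storage case, we obtain $I(X;J)\ge n\sigma R_S-o(n)$, and hence $R_J\ge\sigma R_S$.

In the CS model, $S$ is independent of $X$, and $H(S|J,X)\le H(S|J,Y_k)=o(n)$. Thus $H(J|X)\ge I(S;J|X)\ge nR_S-o(n)$. Since $H(J)=I(X;J)+H(J|X)$, we conclude that $R_J\ge(\sigma+1)R_S$. ∎
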